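# A short proof of a corrected convergence theorem for equilibrium problems and Bregman totally asymptotically quasi-nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bunpatcharacharoen (2016) stated a strong convergence theorem for a shrinking projection algorithm in a reflexive Banach space. It concerns two closed, uniformly asymptotically regular, Bregman totally asymptotically quasi-nonexpansive mappings and finitely many equilibrium problems, with a nonempty bounded common solution set. We show that the theorem is false as printed, even on the real line. We then give a short proof of its full conclusion after three corrections: the tolerance in the half-spaces is enlarged, one auxiliary point is projected into the domain, and the weights satisfy $\limsup\beta_n(1-\beta_n)>0$. This last condition cannot be weakened. Under it, we also determine exactly when the original tolerance works. The Bregman function is assumed to be convex, coercive, Gâteaux differentiable, and bounded and totally convex on bounded sets. Uniform Fréchet differentiability is not needed.

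**Keywords:** Bregman distance; shrinking projection method; system of equilibrium problems; counterexample

**Mathematics Subject Classification:** 47H09; 47H10; 47J25

## 1 Introduction

The distance introduced by Bregman [3] in 1967 allows projection methods to be used outside Hilbert spaces. Let $E$ be a real reflexive Banach space and let $f:E\to\mathbb R$ be convex and Gâteaux differentiable. The *Bregman distance* is
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0 .$$
The *Bregman projection* $\mathrm{proj}^f_Kx$ is the minimizer of $D(\cdot,x)$ on a set $K$, when this minimizer exists and is unique.

Let $C\subset E$ be nonempty, closed and convex. A mapping $T:C\to C$, with fixed point set $F(T)$, is called

1. *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$;
2. *uniformly asymptotically regular* if $\sup_{x\in C}\|T^{n+1}x-T^nx\|\to0$;
3. *Bregman totally asymptotically quasi-nonexpansive* with data $(v_n,\mu_n,\zeta)$ if $F(T)\neq\emptyset$ and
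$$D(p,T^nx)\le D(p,x)+v_n\zeta(D(p,x))+\mu_n\qquad(p\in F(T),\ x\in C,\ n\ge1).\tag{1.1}$$

Here $v_n,\mu_n\ge0$ tend to $0$, and $\zeta:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing with $\zeta(0)=0$. For a bifunction $H:C\times C\to\mathbb R$, we write $EP(H)=\{p\in C:H(p,y)\ge0\ \text{for all }y\in C\}$. Its resolvent $\mathrm{Res}^f_H$ and the usual conditions (A1)–(A4) are recalled in Section 2.

In 2008, Takahashi, Takeuchi and Kubota [14] introduced the shrinking projection method, and Takahashi and Zembayashi [15] applied it to equilibrium problems. Reich and Sabach [13] developed Bregman versions in 2010. Later variants are due to Chen, Cho and Agarwal [7], Chang et al. [6] and Witthayarat et al. [18].

In 2016, Bunpatcharacharoen [4] considered two closed, uniformly asymptotically regular mappings $T,S$ satisfying (1.1) with the same data, and bifunctions $H_1,\dots,H_N$ satisfying (A1)–(A4). The set
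$$\Omega=F(T)\cap F(S)\cap\bigcap_{k=1}^NEP(H_k)$$
is assumed nonempty and bounded. Put $\gamma_n=1-\alpha_n-\beta_n$ and
$$e_n(x)=v_n\sup_{p\in\Omega}\zeta(D(p,x))+\mu_n .$$
The algorithm of [4] is
$$\begin{cases}
x_1=u\in C,\quad C_1=C,\\
y_n=\nabla f^*\big(\alpha_n\nabla f(u)+\gamma_n\nabla f(x_n)+\beta_n\nabla f(S^nx_n)\big),\\
u_n=\mathrm{Res}^f_{H_N}\cdots\mathrm{Res}^f_{H_1}(T^ny_n),\\
C_{n+1}=\{z\in C_n:D(z,u_n)\le D(z,x_n)+\xi_n\},\\
x_{n+1}=\mathrm{proj}^f_{C_{n+1}}u,
\end{cases}\tag{1.2}$$
with tolerance $\xi_n=2e_n(x_n)$. Theorem 3.1 of [4] asserts that $x_n\to\mathrm{proj}^f_\Omega u$ whenever $\alpha_n,\beta_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. There $f$ is a coercive Legendre function that is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, and $\nabla f^*$ is bounded on bounded sets.

**This assertion is false, so it cannot be proved as printed.** There are two independent obstructions.

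- The estimate (3.4) of [4] contains a term $\alpha_nD(p,u)$ that is absent from the definition of $C_{n+1}$. The half-spaces can therefore remove $\mathrm{proj}^f_\Omega u$. Example 3.3 shows that this can happen for every admissible choice of the weights.
- Nothing keeps $\beta_n$ away from $0$ and $1$. Example 3.4 shows that the conclusion can fail whenever $\beta_n(1-\beta_n)\to0$, even if no solution is removed.

In addition, $T$ is defined only on $C$, while [4] does not ensure that $y_n\in C$. We project $y_n$ onto $C$, which changes nothing whenever (1.2) makes sense.

In this paper we assume $\limsup\beta_n(1-\beta_n)>0$ and prove the asserted conclusion with a corrected tolerance. The same proof shows that the original tolerance works if and only if it never removes $\mathrm{proj}^f_\Omega u$. We do not use uniform Fréchet differentiability, the boundedness of $\nabla f^*$, or $\sum\alpha_n=\infty$.

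The simplification comes from one inequality, Lemma 2.3, which covers the projections, the resolvents and the averaging step. Adding it along an iteration bounds all the residuals at once. The averaging step is usually treated by norm estimates in $E^*$. This is done in [4], and also in the closest recent work, by Uba [16, 17] on related schemes. These arguments use uniform continuity of $\nabla f$ and $\nabla f^*$, and [17] also uses a modulus of uniform convexity of $f^*$. None of these is needed here.

Several ingredients are known. Lemma 2.3 combines the resolvent inequality of [13] with the bias–variance identity for Bregman distances; see Pfau [11] and Adlam et al. [1]. The Cauchy argument for nested projections is standard and appears in [4, 16]. Identifying the limit first through $\bigcap C_n$ follows Kimura and Takahashi [10]. Conditions imposed only along a subsequence also occur in [17].

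## 2 Preliminaries

From now on $f:E\to\mathbb R$ satisfies the following condition, which is implied by the hypotheses of [4].

**(F)** The function $f$ is convex, Gâteaux differentiable, bounded on bounded sets, and *coercive*: $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is also *totally convex on bounded sets*: for every nonempty bounded $B$ and every $t>0$,
$$\nu(B,t):=\inf\{D(y,x):x\in B,\ \|y-x\|=t\}>0 .$$

In particular, $D(y,x)=0$ only if $y=x$. We use the following standard facts of convex analysis (see [12]). The function $f$ is Lipschitz on bounded sets, so $\nabla f$ is bounded on bounded sets. The gradient $\nabla f$ is norm-to-weak\* continuous. It is a bijection of $E$ onto $E^*$, and its inverse is the gradient $\nabla f^*$ of the Fenchel conjugate. It follows that
$$a_n\to a,\ b_n\to b\quad\Longrightarrow\quad\langle\nabla f(a_n),b_n\rangle\to\langle\nabla f(a),b\rangle ,\tag{2.1}$$
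where arrows between points always denote norm convergence. Thus $D$ is jointly continuous and bounded on bounded sets. Expanding the definition gives the three point identity
$$D(p,a)-D(p,z)-D(z,a)=\langle\nabla f(z)-\nabla f(a),p-z\rangle .\tag{2.2}$$

The first two lemmas are essentially known; see [5, 9] for the first and [2, 13] for the second. We include their proofs so that no lemma of [4] is assumed.

**Lemma 2.1.** *For every nonempty bounded $B\subset E$ and $\varepsilon>0$ there is $\delta>0$ such that $\|a-b\|<\varepsilon$ whenever $D(a,b)<\delta$ and at least one of $a,b$ lies in $B$. In particular, if $D(a_n,b_n)\to0$ and one of the two sequences converges, then the other has the same limit.*

*Proof.* For $c$ on the segment $[a,b]$, (2.2) and the monotonicity of $\nabla f$ give $D(a,b)\ge D(a,c)+D(c,b)$. If $\|a-b\|\ge\varepsilon$, choose $c$ at distance $\varepsilon$ from an endpoint that lies in $B$. One of the two terms is then at least $\delta:=\nu(B',\varepsilon)$, where $B'$ is the closed $\varepsilon$-neighborhood of $B$. ∎

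Let $K\subset E$ be nonempty, closed and convex. The conditions on $H:K\times K\to\mathbb R$ are, for all $x,y,z\in K$:

- (A1) $H(x,x)=0$;
- (A2) $H(x,y)+H(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}H(tz+(1-t)x,y)\le H(x,y)$;
- (A4) $H(x,\cdot)$ is convex and lower semicontinuous.

The existence of resolvents, which (1.2) presupposes, follows from Fan's lemma [8]. This lemma concerns compact sets $G(y)$, $y\in K$, in a Hausdorff topological vector space containing $K$. It states that they have a common point if $\operatorname{conv}\{y_1,\dots,y_m\}\subset\bigcup_iG(y_i)$ for all $y_1,\dots,y_m\in K$.

**Lemma 2.2.** *Let $H:K\times K\to\mathbb R$ satisfy (A1)–(A4).*

1. *For each $x\in E$ there is exactly one $z\in K$, denoted by $\mathrm{Res}^f_Hx$, such that*
$$H(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad(y\in K).\tag{2.3}$$
2. *If $x_n\to x$ and $\mathrm{Res}^f_Hx_n\to x$, then $x\in EP(H)$.*

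*Proof.* Put $G(y)=\{z\in K:H(y,z)+D(z,x)\le D(y,x)\}$. This set is closed and convex. It is bounded because $f$ is coercive and $H(y,\cdot)$ has a continuous affine minorant. Hence it is weakly compact. For a convex combination $z=\sum t_iy_i$, convexity, (A2) and (A1) give
$$\sum t_i\big[H(y_i,z)+D(z,x)-D(y_i,x)\big]\le-\sum t_iH(z,y_i)\le0,$$
so $z$ lies in some $G(y_i)$. Fan's lemma now provides $z\in\bigcap_{y\in K}G(y)$. For $y\in K$ and $y_t=z+t(y-z)$ with $0<t<1$,
$$0\le tH(y_t,y)+(1-t)H(y_t,z)\le tH(y_t,y)+(1-t)\big[D(y_t,x)-D(z,x)\big].$$
Dividing by $t$ and using (A3) as $t\downarrow0$ gives (2.3).

Suppose $z,z'$ solve (2.3) for $x,x'$ respectively. Test each inequality at the other solution and add. By (A2),
$$D(z,z')+D(z',z)\le\langle\nabla f(x)-\nabla f(x'),z-z'\rangle .$$
Taking $x=x'$ proves uniqueness. For (2), apply this estimate to $x_n$ and $x$ and pass to the limit by (2.1). We obtain $D(x,\mathrm{Res}^f_Hx)=0$. Thus $\mathrm{Res}^f_Hx=x$, and (2.3) says that $x\in EP(H)$. ∎

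**Lemma 2.3.** *Let $H$ be as in Lemma 2.2. Suppose $\nabla f(x)=\sum_{i=1}^m\lambda_i\nabla f(a_i)$, where the real numbers $\lambda_i$ have sum $1$, and put $z=\mathrm{Res}^f_Hx$. Then*
$$D(p,z)+\sum_i\lambda_iD(z,a_i)\le\sum_i\lambda_iD(p,a_i)\qquad(p\in EP(H)).$$

*Proof.* By (2.2), (2.3) and (A2), the right side minus the left side equals
$$\langle\nabla f(z)-\nabla f(x),p-z\rangle\ge-H(z,p)\ge H(p,z)\ge0.\qquad∎$$

For $m=1$ the lemma reads
$$D(p,z)+D(z,x)\le D(p,x).\tag{2.4}$$
If $H=0$, then $EP(H)=K$, and (2.4) shows that $z=\mathrm{proj}^f_Kx$. So Lemma 2.3 also applies to projections onto $K$, with any $p\in K$.

## 3 Main Results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real reflexive Banach space $E$, and let $f$ satisfy (F). Let $T,S:C\to C$ be closed, uniformly asymptotically regular, and Bregman totally asymptotically quasi-nonexpansive with data $(v_n,\mu_n,\zeta)$. Let $H_1,\dots,H_N:C\times C\to\mathbb R$ satisfy (A1)–(A4), and assume that $\Omega$ is nonempty and bounded. Let $\alpha_n,\beta_n\in(0,1)$ satisfy*
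$$\alpha_n\to0,\qquad\limsup_{n\to\infty}\beta_n(1-\beta_n)>0 .$$
*Run (1.2) from $u\in C$, with*
$$y_n=\mathrm{proj}^f_C\,\nabla f^*\big(\alpha_n\nabla f(u)+\gamma_n\nabla f(x_n)+\beta_n\nabla f(S^nx_n)\big).$$
*Put $M=\sup_{p\in\Omega}D(p,u)$ and*
$$\eta_n=\alpha_nM+e_n(x_n)+e_n(y_n)+\max\{-\gamma_n,0\}\,D(y_n,x_n).\tag{3.1}$$

*(a) If $\xi_n=\eta_n$, then the algorithm is well defined, $w=\mathrm{proj}^f_\Omega u$ exists, and $x_n\to w$.*

*(b) If $\xi_n=2e_n(x_n)$, as in [4], then the algorithm is well defined and $x_n\to w$ if and only if $w$ belongs to every set $C_n$ that the algorithm produces.*

The last term of (3.1) vanishes when $\alpha_n+\beta_n\le1$. We include it because [4] does not assume this inequality.

*Proof.* The function $D(\cdot,u_n)-D(\cdot,x_n)$ is continuous and affine. Hence each $C_n$ is closed and convex, and the algorithm continues as long as $C_n\ne\emptyset$.

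**Step 1. One estimate for an iteration.** Put $z_n^0=T^ny_n$ and $z_n^k=\mathrm{Res}^f_{H_k}z_n^{k-1}$, so that $z_n^N=u_n$. Let $p\in\Omega$. Apply Lemma 2.3 to $y_n$, discard the term $\alpha_nD(y_n,u)\ge0$, and use (1.1) for $S$. Since $\gamma_n+\beta_n\le1$, we get
$$D(p,y_n)+\gamma_nD(y_n,x_n)+\beta_nD(y_n,S^nx_n)\le D(p,x_n)+\alpha_nM+e_n(x_n).\tag{3.2}$$
Summing (2.4) over the $N$ resolvents and using (1.1) for $T$ gives
$$D(p,u_n)+\sum_{k=1}^ND(z_n^k,z_n^{k-1})\le D(p,y_n)+e_n(y_n).$$
Adding these two inequalities yields
$$\max\{\gamma_n,0\}D(y_n,x_n)+\beta_nD(y_n,S^nx_n)+\sum_{k=1}^ND(z_n^k,z_n^{k-1})\le D(p,x_n)-D(p,u_n)+\eta_n .\tag{3.3}$$
The left side is nonnegative. So in case (a), induction gives $\Omega\subset C_n$ for all $n$, and the algorithm is well defined.

In Steps 2 and 3 we allow either tolerance and assume only that $C_\infty=\bigcap_nC_n$ is nonempty.

**Step 2. The iterates converge.** Since $x_n=\mathrm{proj}^f_{C_n}u$, (2.4) gives
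$$D(q,x_n)+D(x_n,u)\le D(q,u)\qquad(q\in C_n).\tag{3.4}$$
Taking $q\in C_\infty$ shows that $D(x_n,u)$ is bounded, so $\{x_n\}$ is bounded by coercivity. Taking $q=x_m$ with $m\ge n$ shows that $D(x_n,u)$ is nondecreasing, hence convergent, and that $D(x_m,x_n)\to0$ as $m\ge n\to\infty$. By Lemma 2.1, $\{x_n\}$ is Cauchy. Its limit $x^*$ lies in $C_\infty$, and (3.4) gives
$$D(q,x^*)+D(x^*,u)\le D(q,u)\qquad(q\in C_\infty).\tag{3.5}$$

**Step 3. The limit lies in $\Omega$.** By the assumptions on the weights, there are $\delta>0$ and an infinite set $J$ of indices on which $\beta_n\ge\delta$ and $\gamma_n\ge\delta$. All limits in this step are taken along $J$.

The sets $\Omega$ and $\{x_n\}$ are bounded, so $e_n(x_n)\to0$. By (3.2), $D(p,y_n)$ is bounded uniformly in $p\in\Omega$ and $n\in J$, so $e_n(y_n)\to0$. Hence $\eta_n\to0$ and $\xi_n\to0$. Since $x^*\in C_{n+1}$,
$$D(x^*,u_n)\le D(x^*,x_n)+\xi_n\to0,$$
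and Lemma 2.1 gives $u_n\to x^*$.

Fix $p\in\Omega$. By continuity of $D$, the right side of (3.3) tends to $0$. Therefore every distance on its left side tends to $0$. Apply Lemma 2.1 repeatedly, starting from $x_n\to x^*$ and $z_n^N\to x^*$. This gives
$$y_n\to x^*,\qquad S^nx_n\to x^*,\qquad z_n^k\to x^*\quad(k=N-1,\dots,0).$$
By Lemma 2.2(2), $x^*\in EP(H_k)$ for every $k$. Since $T^ny_n=z_n^0\to x^*$, uniform asymptotic regularity gives $T(T^ny_n)\to x^*$, and closedness gives $Tx^*=x^*$. The same argument applied to $S^nx_n$ gives $Sx^*=x^*$. Thus $x^*\in\Omega$.

**Step 4. Identification of the limit.** In case (a) we have $x^*\in\Omega\subset C_\infty$. By (3.5), $x^*$ is the unique minimizer of $D(\cdot,u)$ on $\Omega$. This proves (a), including the existence of $w$.

In case (b), suppose that $w$ lies in every $C_n$. Then the algorithm is well defined and Steps 2 and 3 apply. Since $x^*\in\Omega$, we have $D(w,u)\le D(x^*,u)$, so (3.5) with $q=w$ gives $x^*=w$. Conversely, if $x_n\to w$, then $w$ lies in each of the nested closed sets $C_n$. ∎

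Inequality (1.1) remains true when $\mu_n$ is increased. The original formula for the tolerance can therefore be kept if $\mu_n$ is chosen large enough.

**Corollary 3.2.** *In the setting of Theorem 3.1, assume also that $\alpha_n+\beta_n\le1$ for all $n$. Put*
$$L=2M+\sup_n\big(v_n\zeta(M)+\mu_n\big),\qquad\mu_n'=\mu_n+\big(M+\zeta(L)\big)(\alpha_n+v_n).$$
*With the tolerance of [4] computed from the data $(v_n,\mu_n',\zeta)$, the algorithm is well defined and $x_n\to\mathrm{proj}^f_\Omega u$.*

*Proof.* Let $e_n$ and $\eta_n$ refer to the original data. Suppose $\Omega\subset C_n$. For $p\in\Omega$, (3.4) gives $D(p,x_n)\le M$, and then (3.2) gives $D(p,y_n)\le L$. Hence
$$\eta_n\le\alpha_nM+2e_n(x_n)+v_n\zeta(L)\le2e_n(x_n)+2(\mu_n'-\mu_n)=\xi_n .$$
By (3.3), $\Omega\subset C_{n+1}$. So $\Omega$ lies in every $C_n$, and Theorem 3.1(b) applies with the data $(v_n,\mu_n',\zeta)$. ∎

We finish with the two counterexamples. In both,
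$$E=\mathbb R,\quad f(x)=x^2/2,\quad C=[-1,1],\quad N=1,\quad H_1=0,\quad Tx=-|x| .$$
The resolvent is the identity on $C$, and $EP(H_1)=C$. The mappings $T$, $x\mapsto x$ and $x\mapsto|x|$ are $1$-Lipschitz and idempotent. They are therefore closed and uniformly asymptotically regular. They satisfy (1.1) with $v_n=0$, $\zeta(t)=t$ and any nonnegative $\mu_n\to0$. Thus all hypotheses of [4] on the space, the function and the mappings hold, and the original tolerance is $2\mu_n$. We also have
$$D(z,a)-D(z,b)=\tfrac12(b-a)(2z-a-b)\le2|a-b|\qquad(z,a,b\in C).\tag{3.6}$$

**Example 3.3** (The original tolerance fails for every choice of weights). Let $\alpha_n,\beta_n\in(0,1)$ be arbitrary with $\alpha_n\to0$. Take $Sx=x$, $u=1$, $\mu_1=\mu_2=0$, and $\mu_n=2\alpha_n$ for $n\ge3$. Then $\Omega=[-1,0]$, $w=0$, and $y_n=\alpha_n+(1-\alpha_n)x_n\in C$. The first two iterations of (1.2) give
$$y_1=1,\quad u_1=-1,\quad C_2=[-1,0],\quad x_2=0,$$
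$$y_2=\alpha_2,\quad u_2=-\alpha_2,\quad C_3=[-1,-\alpha_2/2],\quad x_3=-\alpha_2/2 .$$
Suppose $n\ge3$ and $x_n=x_3$. Then $Tx_n=x_n$, so $|u_n-x_n|\le|y_n-x_n|\le2\alpha_n=\mu_n$. By (3.6), $C_{n+1}=C_n$. The algorithm is thus well defined, but $x_n=-\alpha_2/2\ne w$ for all $n\ge3$. The conclusion also fails if $\mu_n=0$ for all $n$, because $w\notin C_3$ in that case too.

**Example 3.4** (The condition on $\beta_n$ cannot be weakened). Let $\alpha_n,\beta_n\in(0,1)$ be arbitrary with $\alpha_n\to0$ and $\beta_n(1-\beta_n)\to0$. Take $Sx=|x|$, $u=-1$ and $\mu_n=4\beta_n(1-\beta_n)$. Then $\Omega=\{0\}$. If $x_n=-1$, then $y_n=2\beta_n-1\in C$ and
$$|u_n-x_n|=1-|2\beta_n-1|\le1-(2\beta_n-1)^2=\mu_n .$$
Both tolerances in Theorem 3.1 are at least $2\mu_n$. By (3.6) and induction, $C_n=C$ and $x_n=-1$ for every $n$. No solution is ever removed, yet the limit does not belong to $\Omega$.
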